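\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\bJ}{\overline{\mathcal{J}}}
\newcommand{\bY}{\overline{Y}}
\newcommand{\bg}{\overline{\gamma}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pre}{\mathrm{pre}}
\DeclareMathOperator{\Var}{Var}
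\DeclareMathOperator{\Cov}{Cov}

\title{\Large\scshape The Insurer's Mean-Variance Problem with a Pathwise
Auxiliary Process\\ -- A Short Proof via the It\^o Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Shen and Zou (2021) use a forward auxiliary process and a Hamilton-Jacobi-Bellman
(HJB) equation to find a time-consistent investment and risk control strategy in a
nondegenerate jump-diffusion market with constant coefficients. We obtain their
strategy and value function from one It\^o isometry and one completed square. When
the auxiliary process is driven by the strategy itself, as in their HJB equation, the
proof covers all predictable square-integrable strategies and gives the exact loss
from each. Their printed definition drives the process by the mean of the strategy
instead. Under that definition, we show that the theorem is true over deterministic
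strategies, and false over feedback strategies whenever the horizon is positive and
some expected excess return is nonzero.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An insurer must decide how much to hold in risky assets and how much business to
write. When claims are correlated with asset returns, neither decision can be made
alone. \cite{SZ} study the two together under the mean-variance (MV) criterion, in a
market with a bond, a stock, and a jump-diffusion risk process. Their main result,
Theorem 3.5 of that paper, gives a time-consistent optimal strategy and its value
function in closed form. Our purpose is to give a short proof of this result and to
determine the formulation in which it is true.

The MV criterion goes back to \cite{Markowitz}. Its dynamic version violates
Bellman's principle, and the literature responds in two main ways. One is to optimize
once and commit to the result; see \cite{LiNg} and \cite{ZhouLi}, and \cite{Bauerle}
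for reinsurance. The other is to seek an equilibrium among the agent's successive
selves; see \cite{BC}, \cite{BM}, and \cite{Cz}, and \cite{ZengLi} for reinsurance.
\cite{Yang} proposes a third way, which \cite{SZ} extend to insurers. The expected
wealth inside the variance is replaced by a second state variable $Y$, and a
Hamilton-Jacobi-Bellman (HJB) equation is solved for the pair $(X,Y)$, where $X$ is
wealth. These two papers contain the only proofs we know for this formulation, and
both use dynamic programming.

Several earlier ideas are close to our argument. \cite{BM} associate an equivalent
standard control problem with the equilibrium MV problem, and \cite{SDF} study this
equivalence through the mean-quadratic variation criterion, including in models with
jumps. \cite{Vadori} penalize only the martingale part of a discrete-time reward, and
use the martingale isometry to make the penalty additive. \cite{Cz} shows that
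myopic optimization yields the time-consistent strategy when the mean-variance
tradeoff is deterministic. MV problems over deterministic strategies are solved by
\cite{BR} and \cite{SZS}. Our tools are therefore not new. What we add is the
observation that the control problem behind the HJB equation of \cite{SZ} penalizes
exactly the martingale part of wealth, so that it can be solved pointwise.

Our results are as follows. All are proved in the market of \cite{SZ}, under their
nondegeneracy assumption \eqref{eq:assu}.
\begin{itemize}
\item Let $Y$ be driven by the strategy itself, as it is in their HJB equation. Then
the strategy cancels from the drift of $X-Y$, and the objective equals their value
function minus a squared distance to their strategy (Theorem \ref{thm:main}). This
proves optimality and uniqueness among all predictable square-integrable strategies,
from every initial state. No dynamic programming principle, ansatz, or verification
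theorem is needed.

\item Their printed definition drives $Y$ by the \emph{mean} of the strategy. Under
this definition, the same proof gives the theorem over deterministic strategies. Over
feedback strategies, \emph{the printed statement is false}, unless the remaining
horizon is zero or both expected excess returns vanish. We compute the true value in
Proposition \ref{prop:false}. Some amendment of the statement is thus unavoidable,
and ours keeps their HJB equation, strategy, and value function unchanged.

\item The same square also solves the precommitment problem (Theorem \ref{thm:pre}).
This result is known. We prove it to make the counterexample self-contained, and the
proof of Theorem \ref{thm:main} does not use it.
\end{itemize}

Section \ref{sec:frame} sets out the market and the problems, and Section
\ref{sec:main} solves them. Section \ref{sec:comp} compares the two definitions of the
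auxiliary process and the two methods of proof. Section \ref{sec:conl} concludes.
Appendix \ref{app} contains the proof of the precommitment result.

\section{The Framework}
\label{sec:frame}

\subsection{The Market Model}

We work on a finite horizon $[0,T]$. Let $W_1$ and $W_2$ be Brownian motions and $N$
a Poisson random measure with compensator $\lambda\,\dd s\,\dd F_Z(z)$, where
$\lambda\ge0$ and $F_Z$ is a distribution function. The three are independent, and
we use their augmented filtration. Write $\widetilde N$ for the compensated measure.
The bond earns interest at rate $r$, while the stock price $S_1$ and the liabilities
per policy $R$ satisfy
\begin{align*}
\dd S_1(s)&=S_1(s)\big(\mu\,\dd s+\sigma\,\dd W_1(s)\big),\\
\dd R(s)&=\alpha\,\dd s+\beta\big(\rho\,\dd W_1(s)+\sqrt{1-\rho^2}\,\dd W_2(s)\big)
+\int_\Rb\gamma(z)\,N(\dd s,\dd z).
\end{align*}
Here $r,\mu,\sigma>0$, $\alpha,\beta\ge0$, and $\rho\in[-1,1]$ are constants. The
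function $\gamma$ is positive, and $\bg_i:=\int\gamma^i\,\dd F_Z$ is finite for
$i=1,2$. Each policy earns premiums at a constant rate $p>0$.

We collect the expected excess returns and the noise of the two activities in vectors:
\[
b=\begin{pmatrix}b_1\\ b_2\end{pmatrix}
:=\begin{pmatrix}\mu-r\\ p-\alpha-\lambda\bg_1\end{pmatrix},\qquad
\dd M:=\begin{pmatrix}\sigma\,\dd W_1\\
-\beta\rho\,\dd W_1-\beta\sqrt{1-\rho^2}\,\dd W_2
-\int_\Rb\gamma(z)\,\widetilde N(\dd s,\dd z)\end{pmatrix}.
\]
Then $M$ is a square-integrable L\'evy martingale whose covariance per unit time is
\[
\Sigma:=\begin{pmatrix}\sigma^2&-\rho\beta\sigma\\
-\rho\beta\sigma&\beta^2+\lambda\bg_2\end{pmatrix}.
\]
We write $|z|_\Sigma^2:=z^\top\Sigma z$ for $z\in\Rb^2$.

Fix an initial time $t\in[0,T]$ and put $\tau:=T-t$. A strategy $u=(\pi,L)^\top$
specifies the amount $\pi$ held in the stock and the number $L$ of policies written.
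The resulting wealth $X=X^u_{t,x}$ solves
\begin{equation}\label{eq:X}
\dd X(s)=\big(rX(s)+b^\top u(s)\big)\,\dd s+u(s)^\top\dd M(s),\qquad X(t)=x\in\Rb.
\end{equation}

\begin{definition}
Let $\Uc$ be the set of predictable $\Rb^2$-valued processes $u$ with
$\Eb\int_t^T|u(s)|^2\,\dd s<\infty$, identified when equal
$\dd s\otimes\dd\mathbb P$-a.e. Let $\Ac\subset\Uc$ consist of the feedback
strategies, $u(s)=\widetilde u(s,X(s-))$ for a deterministic rule $\widetilde u$. Let
$\Dc\subset\Ac$ consist of the deterministic strategies.
\end{definition}

The admissible set of \cite{SZ} is $\Ac$, with the usual convention that a position is
chosen before a jump is seen. For $v\in\Uc$, the martingale property of the stochastic
integral and the It\^o isometry read
\begin{equation}\label{eq:iso}
\Eb\int_t^Tv^\top\dd M=0,\qquad
\Eb\bigg[\Big(\int_t^Tv^\top\dd M\Big)^2\bigg]=\Eb\int_t^T|v|_\Sigma^2\,\dd s.
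\end{equation}

\subsection{The Problem}

Let $\theta>0$ be the insurer's risk aversion.

\begin{problem}[The Precommitment Problem]\label{prob:pre}
Find a maximizer and the value of
\[
V(t,x):=\sup_{u\in\Uc}J(t,x;u),\qquad
J(t,x;u):=\Eb[X(T)]-\frac\theta2\Var[X(T)].
\]
\end{problem}

The time-consistent problem replaces the mean inside the variance by the terminal
value of the \emph{pathwise} auxiliary process
\begin{equation}\label{eq:Y}
\dd Y(s)=\big(rY(s)+b^\top u(s)\big)\,\dd s,\qquad Y(t)=y\in\Rb.
\end{equation}

\begin{problem}[The Time-Consistent Problem]\label{prob:main}
Find a maximizer and the value of
\[
\Vc(t,x,y):=\sup_{u\in\Uc}\Jc(t,x,y;u),\qquad
\Jc(t,x,y;u):=\Eb\Big[X(T)-\frac\theta2\big(X(T)-Y(T)\big)^2\Big].
\]
\end{problem}

This is the problem that the proof in \cite{SZ} treats. In their HJB equation
(Theorem 3.4 there), the coefficient of $\Vc_y$ is $ry+b^\top u$, with the same control
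value $u$ as in the wealth terms. The operator in that equation is therefore the
generator of the pair \eqref{eq:X}, \eqref{eq:Y}.

Their printed definition, however, uses the \emph{averaged} process
\begin{equation}\label{eq:Ybar}
\dd\bY(s)=\big(r\bY(s)+b^\top\Eb_{t,y}[u(s)]\big)\,\dd s,\qquad \bY(t)=y,
\end{equation}
where $\Eb_{t,y}[u(s)]$ is the mean of the feedback rule when wealth starts from $y$.
The rule must be admissible from both $x$ and $y$. Taking expectations in \eqref{eq:X}
gives $\bY(s)=\Eb[X^u_{t,y}(s)]$. We write $\bJ$ for the objective $\Jc$ with $\bY$ in
place of $Y$, and we treat both objectives below.

\section{Main Results}
\label{sec:main}

Throughout, we make the assumption of \cite{SZ} that
\begin{equation}\label{eq:assu}
\delta:=\beta^2(1-\rho^2)+\lambda\bg_2\ne0.
\end{equation}
Since $\det\Sigma=\sigma^2\delta$, this says that $\Sigma$ is positive definite. Their
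three constants are
\begin{equation}\label{eq:kappa}
\kappa=\begin{pmatrix}\kappa_1\\ \kappa_2\end{pmatrix}:=\Sigma^{-1}b
=\frac1{\sigma^2\delta}
\begin{pmatrix}(\beta^2+\lambda\bg_2)\,b_1+\rho\beta\sigma\,b_2\\
\rho\beta\sigma\,b_1+\sigma^2b_2\end{pmatrix},
\qquad \kappa_3:=b^\top\kappa=|\kappa|_\Sigma^2.
\end{equation}
In particular, $\kappa_3>0$ if $b\neq0$. Because $\Sigma\kappa=b$, expanding the last
term below gives
\begin{equation}\label{eq:square}
b^\top z-\frac a2|z|_\Sigma^2
=\frac{\kappa_3}{2a}-\frac a2\Big|z-\frac\kappa a\Big|_\Sigma^2,
\qquad z\in\Rb^2,\quad a>0.
\end{equation}
This is the familiar solution of the one-period MV problem.

\subsection{Solution of the Precommitment Problem}

\begin{theorem}\label{thm:pre}
Under \eqref{eq:assu}, the feedback strategy
\begin{equation}\label{eq:upre}
u^\pre(s)=\kappa\Big[e^{-r(T-s)}\Big(xe^{r\tau}+\frac{e^{\kappa_3\tau}}\theta\Big)
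-X(s-)\Big]
\end{equation}
is optimal for Problem \ref{prob:pre}, and
\begin{equation}\label{eq:V}
V(t,x)=xe^{r\tau}+\frac{e^{\kappa_3\tau}-1}{2\theta}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app}. We need this theorem only in Section
\ref{sub:avg}.

\subsection{Solution of the Time-Consistent Problem}

The strategy and the value function in Theorem 3.5 of \cite{SZ} are
\[
u^*(s):=\frac{e^{-r(T-s)}}\theta\begin{pmatrix}\kappa_1\\ \kappa_2\end{pmatrix},
\qquad
\Phi(t,x,y):=xe^{r\tau}-\frac\theta2e^{2r\tau}(x-y)^2+\frac{\kappa_3\tau}{2\theta}.
\]

\begin{theorem}\label{thm:main}
Under \eqref{eq:assu}, for all $(t,x,y)\in[0,T]\times\Rb^2$ and all $u\in\Uc$,
\begin{equation}\label{eq:gap}
\Jc(t,x,y;u)=\Phi(t,x,y)
-\frac\theta2\,\Eb\int_t^Te^{2r(T-s)}\big|u(s)-u^*(s)\big|_\Sigma^2\,\dd s.
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] $u^*$ is the unique maximizer of $\Jc$, both over $\Uc$ and over $\Ac$, and
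the maximum is $\Vc=\Phi$;
\item[(ii)] $u^*$ is the unique maximizer of $\bJ$ over $\Dc$, and the maximum is
again $\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $v(s):=e^{r(T-s)}u(s)$. Solving the linear equations \eqref{eq:X} and
\eqref{eq:Y} gives
\[
X(T)=xe^{r\tau}+\int_t^Tb^\top v\,\dd s+\int_t^Tv^\top\dd M,\qquad
Y(T)=ye^{r\tau}+\int_t^Tb^\top v\,\dd s.
\]
The time integrals cancel in $X(T)-Y(T)$, so \eqref{eq:iso} yields
\begin{equation}\label{eq:additive}
\Jc(t,x,y;u)=xe^{r\tau}-\frac\theta2e^{2r\tau}(x-y)^2
+\Eb\int_t^T\Big(b^\top v-\frac\theta2|v|_\Sigma^2\Big)\dd s.
\end{equation}
By \eqref{eq:square} with $a=\theta$, this is \eqref{eq:gap}. Part (i) follows because
$\Sigma$ is positive definite and $u^*\in\Dc\subset\Ac$. Part (ii) follows because
$\bY=Y$ for every $u\in\Dc$.
\end{proof}

The function $u^*$ does not depend on $(t,x,y)$. It therefore remains optimal for
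Problem \ref{prob:main} when the problem is restarted at any later time and state,
which is the asserted time consistency.

\begin{remark}
For readers comparing formulas, we note two places where \cite{SZ} contains misprints
(we use the text and numbering of the arXiv version). Their first expression for
$\kappa_3$ agrees with \eqref{eq:kappa}, but the second should be
$b_1^2/\sigma^2+(b_2+\rho\beta b_1/\sigma)^2/\delta$, with a plus sign inside the
square. Their Theorem 3.1 omits the factor $e^{-r(T-s)}$ of \eqref{eq:upre} and
reverses the sign of $L^\pre$, while their Theorem A.1 has the correct form.
\end{remark}

\subsection{Economic Discussions}

Identity \eqref{eq:gap} gives the cost of every departure from $u^*$, and hence the
cost of a trading restriction.

\begin{corollary}
Assume \eqref{eq:assu}. Let $K\subset\Rb^2$ be a nonempty closed convex cone, and let
$\kappa_K$ be the point of $K$ nearest to $\kappa$ in the norm $|\cdot|_\Sigma$. Among
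$K$-valued strategies in $\Uc$, the unique maximizer of $\Jc$ is
$e^{-r(T-s)}\kappa_K/\theta$, and the maximum is
$\Phi(t,x,y)-\tau|\kappa-\kappa_K|_\Sigma^2/(2\theta)$.
\end{corollary}

\begin{proof}
The integrand in \eqref{eq:gap} is $\theta^{-2}|\theta e^{r(T-s)}u(s)-\kappa|_\Sigma^2$,
and $\theta e^{r(T-s)}u(s)$ lies in $K$ exactly when $u(s)$ does. Minimize pointwise.
\end{proof}

The two coordinate axes give the cases of no stock investment and of no insurance
business, which \cite{SZ} treat by repeating the HJB argument. The choice
$K=\Rb\times[0,\infty)$ rules out negative liabilities, and $K=[0,\infty)^2$ also
rules out short selling.

\section{Comparison Analysis}
\label{sec:comp}

\subsection{Comparison with the Averaged Auxiliary Process}
\label{sub:avg}

As printed, Theorem 3.5 of \cite{SZ} asserts part (ii) of Theorem \ref{thm:main} with
$\Ac$ in place of $\Dc$, apart from uniqueness. If $b=0$ or $t=T$, then $\bY=Y$ and the
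assertion follows from part (i). In every other case it fails.

\begin{proposition}\label{prop:false}
Assume \eqref{eq:assu}, $b\neq0$, and $t<T$. Then, for all $x,y\in\Rb$,
\[
\sup_{u\in\Ac}\bJ(t,x,y;u)=xe^{r\tau}+\frac{e^{\kappa_3\tau}-1}{2\theta}
>\Phi(t,x,y)=\bJ(t,x,y;u^*),
\]
where the supremum is over feedback rules admissible from both $x$ and $y$. If $y=x$,
it is attained by $u^\pre$.
\end{proposition}

\begin{proof}
Let $\Delta(s):=\Eb[X^u_{t,x}(s)]-\Eb[X^u_{t,y}(s)]$. Since
$\bY(T)=\Eb[X^u_{t,y}(T)]$ is a constant,
\[
\bJ(t,x,y;u)=J(t,x;u)-\frac\theta2\Delta(T)^2\le V(t,x).
\]
If $y=x$, then $\Delta=0$, and $u^\pre$ gives equality by Theorem \ref{thm:pre}.

For general $y$, take $0<\varepsilon<\tau$. On $[t,t+\varepsilon]$, use the rule
$\widetilde u(s,\xi)=\varepsilon^{-2}\kappa\,(xe^{r(s-t)}-\xi)$. Afterwards, use the rule
\eqref{eq:upre} belonging to the initial state $(t+\varepsilon,xe^{r\varepsilon})$. The
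combined rule is affine with bounded coefficients, so it is admissible from any
initial wealth. Started from $x$, it holds only the bond until $t+\varepsilon$. Hence
$J(t,x;u)=V(t+\varepsilon,xe^{r\varepsilon})$, which tends to $V(t,x)$ as
$\varepsilon\downarrow0$. Taking expectations in \eqref{eq:X} gives
$\Delta'=(r-\varepsilon^{-2}\kappa_3)\Delta$ on the first interval and
$\Delta'=(r-\kappa_3)\Delta$ on the second. Thus
$|\Delta(T)|\le|x-y|\,e^{r\tau-\kappa_3/\varepsilon}\to0$, and the supremum is $V(t,x)$.

The strict inequality follows from $e^{\kappa_3\tau}-1>\kappa_3\tau$, and the last
equality is Theorem \ref{thm:main}(ii).
\end{proof}

The conflict can be seen within \cite{SZ}. Their definition makes
$\bJ(t,x,x;u)=J(t,x;u)$, while their Section 4.2 shows that
$J(t,x;u^\pre)>J(t,x;u^*)$. Nor does it help to read the mean in \eqref{eq:Ybar} along
the wealth started from $x$. In that case $\bJ=J-\frac\theta2e^{2r\tau}(x-y)^2$, and
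$u^\pre$ still beats $u^*$.

To see what separates the two objectives, write $A:=\int_t^Tb^\top v\,\dd s$ and
$I:=\int_t^Tv^\top\dd M$ for the drift and martingale parts of the gain. Then
$\Var[X(T)]=\Var[A+I]$, so
\[
\bJ(t,x,x;u)=\Jc(t,x,x;u)-\frac\theta2\Var[A]-\theta\Cov[A,I].
\]
For deterministic strategies, $A$ is constant and the last two terms vanish. A
feedback strategy can beat $u^*$ here only by making $\Cov[A,I]$ negative, so that its
drift offsets past gains and losses. The pathwise objective gives no reward for this.

\subsection{Comparison of the Proofs}

The proof in \cite{SZ} starts from the HJB equation, for which it refers to the
dynamic programming theory in \cite{YongZhou}. It then guesses a quadratic value
function, solves the first-order conditions, substitutes them into the
integro-differential equation, solves three ordinary differential equations, and
concludes by verification.

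The proof of Theorem \ref{thm:main} uses only the solution formula for a linear
equation, the isometry \eqref{eq:iso}, and the square \eqref{eq:square}. The state
processes do not appear in the integrand of \eqref{eq:additive}, so decisions at
different times do not interact and dynamic programming is unnecessary. That integral
is a mean-quadratic variation objective of the kind studied by \cite{BM} and
\cite{SDF}. The jumps need no separate treatment, since they enter only through $b$
and $\Sigma$.

\section{Conclusions}
\label{sec:conl}

Under the nondegeneracy assumption \eqref{eq:assu} and with the pathwise auxiliary
process, the insurer's time-consistent problem is the same one-period MV problem at
every instant. This gives the strategy and value function of \cite{SZ} over all
predictable square-integrable strategies, together with uniqueness and an exact
formula for the loss. With the averaged process, the same formulas hold over
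deterministic strategies. Over feedback strategies, when $b\ne0$ and $t<T$, the value
is instead the strictly larger precommitment value.

\appendix
\section{Proofs}
\label{app}

The argument below is a special case of the completion of squares used in mean-field
linear-quadratic control; see \cite{BP}, and \cite{PW} for the MV example.

\begin{proof}[Proof of Theorem \ref{thm:pre}]
For $u\in\Uc$, put $v(s):=e^{r(T-s)}u(s)$ and $G(s):=e^{r(T-s)}X(s)-xe^{r\tau}$. Then
$G(t)=0$ and $\dd G=b^\top v\,\dd s+v^\top\dd M$. Define
\[
m:=\Eb[G],\qquad \eta:=G-m,\qquad q:=\Eb[\eta^2],\qquad w:=v+\kappa\eta.
\]
The Doob and Cauchy-Schwarz inequalities give $\Eb\sup_s\eta(s)^2<\infty$. By the
Burkholder-Davis-Gundy and Cauchy-Schwarz inequalities, the local martingale
$\int\eta(s-)\,v(s)^\top\dd M(s)$ is then a martingale. Apply It\^o's formula to
$\eta^2$, take expectations, and use $\Eb[\eta]=0$ and $\Sigma\kappa=b$. We find that
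$m$ and $q$ are absolutely continuous, with
\[
m'=\Eb[b^\top w],\qquad
q'=\Eb\big[2\eta\,b^\top v+|v|_\Sigma^2\big]=\Eb|w|_\Sigma^2-\kappa_3q
\qquad\text{a.e.}
\]
Hence $q(T)=\int_t^Te^{-\kappa_3(T-s)}\,\Eb|w(s)|_\Sigma^2\,\dd s$. With
$a(s):=\theta e^{-\kappa_3(T-s)}$, identity \eqref{eq:square} gives
\begin{align*}
J(t,x;u)&=xe^{r\tau}+\Eb\int_t^T\Big(b^\top w-\frac a2|w|_\Sigma^2\Big)\dd s\\
&=xe^{r\tau}+\frac{e^{\kappa_3\tau}-1}{2\theta}
-\Eb\int_t^T\frac a2\Big|w-\frac\kappa a\Big|_\Sigma^2\dd s.
\end{align*}

It remains to check that the last integral vanishes for $u^\pre$. This strategy is
$v(s)=\kappa\,(c-G(s-))$ with $c:=e^{\kappa_3\tau}/\theta$. The resulting equation for
$G$ is linear and is driven by a square-integrable L\'evy process. It therefore has a
unique solution, with bounded second moments, so $u^\pre\in\Ac$. Here $w=\kappa(c-m)$
a.e., and so $m'=\kappa_3(c-m)$. It follows that
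$c-m(s)=ce^{-\kappa_3(s-t)}=1/a(s)$, that is, $w=\kappa/a$ a.e.
\end{proof}

\end{document}
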